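\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Nearly Dimension-Free Communication for Distributed Linear Models with Approximately Sparse Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsified distributed solvers aim at linear convergence with messages far shorter than the dimension $d$. A dense optimum cannot be learned from few bits, so we ask for an error comparable to that of its best $s$-sparse approximation. We study the price of this goal for $\ell_2$ regularized linear models with smooth convex losses, samples of norm at most one, and an arbitrary even partition of the data. Let $\kappa$ be the ratio of the smoothness to the regularization parameter. For each $1\le p\le2$, we give a synchronous algorithm with shared randomness that converges linearly to the $\ell_2/\ell_p$ error level of compressed sensing using $\tilde O(s+s^{1-p/2}\kappa^{p/2})$ bits per worker. The dimension enters only through a factor $\log^2d$. In particular, an $s$-sparse optimum is found with $\tilde O(s+\sqrt{s\kappa})$ bits, even if all gradients are dense. In high dimension and at inverse-polynomial additive error, we prove that no interactive protocol attains the $\ell_2/\ell_p$ guarantee with fewer bits, up to logarithmic factors. This holds for $p=1$ with any number $K\ge2$ of workers, and for every $p$ with bounded $K\ge2$.
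\end{abstract}

\section{Introduction}
Linear models for text, web and click data have millions of features, and they are often trained on many machines. The traffic on the link between a worker and the server is
\begin{equation}
(\text{number of rounds})\times(\text{bits per round}). \label{cost}
\end{equation}
Let the losses be $\frac1\mu$-smooth, let $\lambda$ be the regularization parameter, and put $\kappa=\frac1{\lambda\mu}\ge1$. Primal-dual methods of the CoCoA family \cite{cocoa,cocoaplus} bring the first factor down to $O(\kappa\log\frac1\varepsilon)$, but each of their messages has $d$ entries.

Huo and Huang \cite{acpd} set out to reduce both factors. Their method ACPD sends only the $\rho d$ largest entries of each local update, and they list it with the same number of rounds as CoCoA+. Such a bound cannot hold for all data and all $\rho$, because the server needs $\Omega(d)$ bits to learn a dense optimum. A method whose total traffic is much smaller than $d$ can succeed only as far as the optimum $w^*$ is compressible. This leaves the question behind their work: \emph{how much communication is needed to do as well as the $s$ largest entries of $w^*$?}

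If $w^*$ were the sum of vectors known to the workers, linear sketches of size $O(s\log d)$ would suffice \cite{countsketch,glps}. Here $w^*$ is defined only implicitly. Even when it is sparse, the local and global gradients can be dense, and their largest entries need not lie in its support.

We measure success by the instance-optimal guarantees of compressed sensing \cite{cdd}. For $1\le p\le2$, let
\begin{equation}
\tau_p=s^{\frac12-\frac1p}\min_{\|u\|_0\le s}\|w^*-u\|_p,\qquad M_p=s+s^{1-p/2}\kappa^{p/2}. \label{defs}
\end{equation}
The $\ell_2/\ell_p$ guarantee asks for an output within distance $O(\tau_p)$ of $w^*$, plus a small additive error. Our results hold for smooth convex losses and normalized samples (Assumptions \ref{a1} and \ref{a2}), with no similarity between the workers.
\begin{itemize}
\item In Sections \ref{algo} and \ref{ana} we give an algorithm that attains the $\ell_2/\ell_p$ guarantee with $\tilde O(M_p)$ bits per worker and $O(\min\{M_p,\kappa\}\log\frac1\varepsilon)$ rounds. Here $\tilde O$ hides logarithms of $d,K,\kappa$ and $1/\varepsilon$.
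\item If $w^*$ is $s$-sparse, the duality gap converges linearly at a total cost of $\tilde O(s+\sqrt{s\kappa})$ bits per worker. Table \ref{tab} compares this with earlier bounds. With messages of $\tilde O(s)$ bits, $\tilde O(\sqrt\kappa)$ rounds suffice.
\item In Section \ref{lower} we show that $M_p$ is optimal up to logarithms among all protocols with the $\ell_2/\ell_p$ guarantee, for $d\ge M_p$ and polynomially small additive error. For $p=1$ this holds for every $K\ge2$. For $1<p\le2$ it holds for bounded $K\ge2$.
\end{itemize}
With two workers, the $\ell_2/\ell_1$ guarantee therefore costs $\tilde\Theta(s+\sqrt{s\kappa})$ bits and the $\ell_2/\ell_2$ guarantee costs $\tilde\Theta(s+\kappa)$ bits. Once $s\ge\kappa$, training costs only a polylogarithmic factor more than transmitting the finished sparse model.

\begin{table}[t]
\centering
\caption{Numbers exchanged per worker to halve $\|w-w^*\|_2^2$ from $w=0$ when $w^*$ is $s$-sparse. Logarithms are omitted. Earlier bounds are specialized to Assumptions \ref{a1} and \ref{a2}.}
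\label{tab}
\begin{tabular}{lc}
\hline
\textbf{Algorithm} & \textbf{Communication}\\ \hline
CoCoA+ \cite{cocoaplus} & $d\kappa$\\
Accelerated coordinate descent \cite{nuacdm} & $d+\sqrt{d\kappa}$\\
Directional derivatives with $\ell_1$ geometry \cite{ardd} & $s\kappa$\\
Accelerated directional derivatives with $\ell_1$ geometry \cite{ardd} & $\sqrt{ds\kappa}$\\
This paper & $s+\sqrt{s\kappa}$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Distributed Regularized Loss Minimization}
As in \cite{sdca,cocoa,cocoaplus,acpd}, the primal and dual objectives are
\[
P(w)=\frac1n\sum_{i=1}^n\phi_i(\ip w{x_i})+\frac\lambda2\|w\|_2^2,\qquad
D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|_2^2,
\]
where $x_i\in\R^d$ and $w(\alpha)=\frac1{\lambda n}\sum_i\alpha_ix_i$. Worker $k\in[K]$ holds the samples in a set $\mathcal P_k$ of size $n/K$. We write
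\[
f_k(w)=\frac1{\lambda n}\sum_{i\in\mathcal P_k}\phi_i(\ip w{x_i}),\qquad f=\sum_kf_k .
\]
Then $P/\lambda=f+\frac12\|\cdot\|_2^2$, and the minimizer satisfies $\nabla f(w^*)=-w^*$.

\subsection{Optimization with Sketched Messages}
Sketched SGD \cite{ivkin} recovers the heavy coordinates of the aggregated gradient. Acharya et al.\ \cite{acharya} reach optimal statistical rates with communication logarithmic in $d$ and polynomial in the sample size. The Weight-Median Sketch \cite{tai} estimates every entry of $w^*$ to within $\epsilon\|w^*\|_1$ from a sketch whose size grows like $\epsilon^{-4}$. These works do not give linear convergence.

A directional derivative along a shared random vector costs one number per worker. CORE \cite{core} shows that the step size for such estimates is governed by the trace of the Hessian. For $P/\lambda$ this trace is at least $d$, because of the regularizer.

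The closest algorithms to ours are those of Dvurechensky, Gorbunov and Gasnikov \cite{ardd}. Following \cite{coupling}, they couple a Euclidean step with a mirror step, and they take the mirror step in $\ell_1$ geometry. Their accelerated method pays a factor $\sqrt d$, and their dimension-free method is not accelerated. We use their coupling, together with restarts by hard thresholding as in \cite{jkt}. Our new ingredient is to evaluate the loss and the regularizer at two different points, which removes the factor $\sqrt d$.

\subsection{Communication Lower Bounds}
For $p=1$ we reduce from set disjointness \cite{razborov}. For general $p$ we encode a product of orthogonal matrices in a least squares problem, in the spirit of the clock construction of \cite{hhl}. Interleaved products were studied by Gowers and Viola \cite{gv}. Arunachalam, Girish and Lifshitz \cite{agl} proved an $\Omega(\sqrt m)$ bound for a product of four $m\times m$ unitaries. Long products give nearly linear bounds in query complexity \cite{bs,ssw}.

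We need a communication bound that is linear in the dimension of the matrices, and we prove it in the Appendix. The proof follows the harmonic analysis approach of \cite{kr,agl}. The idea of comparing Haar matrices with Gaussian matrices is from \cite{eklm}.

\section{Sparse-Model, Dense-Probe Algorithm}
\label{algo}
For a random sign vector $\xi$, the estimate $\hat g=\ip g\xi\xi$ of a gradient $g$ is unbiased, and its squared norm is about $d\|g\|_2^2$. Its inner product with a normalized sample is only of order $\|g\|_2$. Hence the loss tolerates a step of size $1/\kappa$ along $\hat g$, while the regularizer tolerates only $1/d$.

We therefore keep two vectors. The \emph{probe} $y$ takes the long noisy steps and is seen only by the loss. The \emph{model} $w$ is seen only by the regularizer and moves by mirror steps. The probe may drift far from $w^*$. Its purpose is to keep the gradient small, which reduces the noise in the mirror steps.

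\subsection{Server}
The parameters are the sparsity $s\le d$, an accuracy $\varepsilon\in(0,\frac12]$, the number $T$ of rounds per epoch, and an integer budget $N$. We set
\[
\ell=\ln d,\quad b=\Big\lceil\frac{N\ell^2}T\Big\rceil,\quad \eta=\frac1{6(\kappa+T)},\quad a_t=\frac{\eta t}{16},\quad h=\sqrt{\frac{\varepsilon}{8K\lambda}},\quad L=\Big\lceil\log_2\frac4\varepsilon\Big\rceil .
\]
The mirror map, with convex conjugate $\psi^*$, is
\[
\psi(v)=\frac12\|v\|_2^2+\frac{7T}N\|v\|_{1+1/\ell}^2 .
\]
The operator $\Top_j$ keeps $j$ entries of largest magnitude and sets the others to zero. Algorithm \ref{server} gives the recursion.

\begin{algorithm}[t]
\caption{Server}
\label{server}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\tilde w_0=0$;
\FOR{$l=0,\dots,L-1$}
\STATE $w_0=y_0=v_0=\tilde w_l$ and $z_0=0$;
\FOR{$t=1,\dots,T$}
\STATE $w_t=\frac{t-1}{t+1}w_{t-1}+\frac2{t+1}v_{t-1}$ and $\tilde y_t=\frac{t-1}{t+1}y_{t-1}+\frac2{t+1}v_{t-1}$;
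\STATE Draw independent uniform $\xi_1,\dots,\xi_b\in\{\pm1\}^d$ from the shared randomness;
\STATE Receive integers $I_{k,j}$ and broadcast $I_j=\sum_kI_{k,j}$ for $j\in[b]$;
\STATE $\hat g_t=\frac1b\sum_j\big(hI_j+\ip{\xi_j}{w_t}\big)\xi_j$;
\STATE $y_t=\tilde y_t-\eta\hat g_t$;
\STATE $z_t=z_{t-1}-a_t\hat g_t$ and $v_t=w_0+\nabla\psi^*(z_t)$;
\ENDFOR
\STATE $\tilde w_{l+1}=\Top_{2s}(w_T)$;
\ENDFOR
\STATE Output $\hat w=\tilde w_L$.
\end{algorithmic}
\end{algorithm}

\subsection{Worker}
Each worker can reproduce the state of the server from the broadcasts. It evaluates its gradient at the probe and sends $b$ rounded projections (Algorithm \ref{worker}). An integer $I$ is written in a prefix-free code of length $O(\log(2+|I|))$. The reply also consists of $b$ integers, whatever the number of workers.

\begin{algorithm}[t]
\caption{Worker $k$, round $t$}
\label{worker}
\begin{algorithmic}[1]
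\STATE Compute $w_t,\tilde y_t,\xi_1,\dots,\xi_b$ as in Algorithm \ref{server};
\STATE For $j\in[b]$, round $\ip{\xi_j}{\nabla f_k(\tilde y_t)}/h$ to an adjacent integer $I_{k,j}$, independently and without bias;
\STATE Send $(I_{k,j})_j$, receive $(I_j)_j$, and perform lines 8--10 of Algorithm \ref{server}.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\label{ana}
We use the assumptions of \cite{acpd} on the data. Throughout, $d\ge3$ and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{a1}
Each $\phi_i$ is convex and non-negative, $\phi_i(0)\le1$, and $\|x_i\|\le1$.
\end{assumption}
\begin{assumption}\label{a2}
Each $\phi_i$ is $\frac1\mu$-smooth, and $\kappa=\frac1{\lambda\mu}\ge1$.
\end{assumption}

Since $P(w^*)\le P(0)\le1$, we have $\|w^*\|^2\le2/\lambda$. This sets the scale of the additive error.

A \emph{protocol} exchanges bits interactively between the server and the workers. Shared randomness and exact local computation are free. As usual, the past bits on a link determine who speaks next on it and when it stops. The \emph{cost} is the expected number of bits on one link, in both directions, maximized over links and data sets.

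\begin{definition}
A protocol is $(s,p,C,\varepsilon)$-accurate if, for every $n$ and every data set satisfying Assumptions \ref{a1} and \ref{a2}, the output of the server satisfies
\[
\E\|\hat w-w^*\|^2\le C^2\tau_p^2+\varepsilon/\lambda .
\]
\end{definition}

We first bound the progress of one epoch. Define
\[
B(y)=f(y)-f(w^*)-\ip{\nabla f(w^*)}{y-w^*}\ge0,\qquad \theta=1+\frac\kappa T,\qquad \nu^2=\frac{Kh^2}4=\frac\varepsilon{32\lambda}.
\]

\begin{lemma}\label{epoch}
Let Assumptions \ref{a1} and \ref{a2} hold, and condition on the starting point $w_0$ of an epoch. For any $u\in\R^d$, put
\[
R(u)=\frac1T\|u-w_0\|^2+\frac{14}N\|u-w_0\|_1^2+\|u-w^*\|^2,\qquad \mathcal E=231\,\theta R(u)+\nu^2 .
\]
Then $\E\|w_T-w^*\|^2\le\mathcal E$, and $\E B(\tilde y_t)\le T^2\mathcal E$ for all $t\le T$.
\end{lemma}

The proof is in the Appendix. The comparison point $u$ only has to be close to $w^*$ in norm, and its objective value plays no role. This allows us to discard the dense tail of $w^*$.

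\begin{theorem}\label{rate}
Let Assumptions \ref{a1} and \ref{a2} hold, put $c_0=10^6$, and suppose that $T\ge c_0\theta$ and $N\ge c_0\theta s$. Then for all $p\in[1,2]$ and $l\le L$,
\begin{equation}
\E\|\tilde w_l-w^*\|^2\le\frac{2^{1-l}+\varepsilon/2}{\lambda}+\Big(5+2\cdot10^5\,\theta\,(s/N)^{2/p-1}\Big)\tau_p^2 . \label{main}
\end{equation}
Every transmitted integer has expected length $O(\log(KT\kappa/\varepsilon))$.
\end{theorem}

\begin{proof}
Write $\tau=\tau_p$, $\sigma=s^{1/p-1/2}\tau$ and $\omega=(s/N)^{2/p-1}$. Let
\[
\bar w=\Top_{2s}(w^*),\qquad e=w^*-\bar w,\qquad e'=\Top_N(e).
\]
We have $\|e\|_p\le\sigma$, $\|e\|_\infty\le s^{-1/p}\sigma$ and $\|e-e'\|_\infty\le N^{-1/p}\sigma$. The inequality $\|x\|^2\le\|x\|_\infty^{2-p}\|x\|_p^p$ and H\"older's inequality give
\[
\|e\|\le\tau,\qquad \|e-e'\|^2\le\omega\tau^2,\qquad \|e'\|_1^2\le N^{2-2/p}\sigma^2=N\omega\tau^2 .
\]

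Consider epoch $l$, and put $\delta_l=\|\tilde w_l-w^*\|$ and $u=\bar w+e'$. Then $\|u-w_0\|\le\delta_l+\tau$. The vector $\bar w-w_0$ has at most $4s$ nonzero entries, so
\[
\|u-w_0\|_1^2\le 8s(\delta_l+\tau)^2+2N\omega\tau^2 .
\]
By the conditions on $T$ and $N$,
\begin{equation}
\theta R(u)\le\theta\Big(\frac1T+\frac{112s}N\Big)(\delta_l+\tau)^2+29\theta\omega\tau^2\le\frac{226}{c_0}(\delta_l^2+\tau^2)+29\theta\omega\tau^2 . \label{Rbound}
\end{equation}

Since $\tilde w_{l+1}$ is a closest $2s$-sparse vector to $w_T$,
\[
\delta_{l+1}\le\|\bar w-w_T\|+\|w_T-w^*\|\le2\|w_T-w^*\|+\tau .
\]
Hence $\delta_{l+1}^2\le8\|w_T-w^*\|^2+2\tau^2$. We apply Lemma \ref{epoch} and (\ref{Rbound}). As $8\cdot231\cdot226\le c_0/2$,
\[
\E\delta_{l+1}^2\le\tfrac12\E\delta_l^2+\big(\tfrac52+10^5\theta\omega\big)\tau^2+8\nu^2 .
\]
Iterating from $\delta_0^2\le2/\lambda$ proves (\ref{main}).

It remains to bound the integers. Take $p=2$ and use $\tau_2^2\le2/\lambda$ and $\theta\le2\kappa$. Then (\ref{main}), (\ref{Rbound}) and Lemma \ref{epoch} give $\E B(\tilde y_t)=O(T^2\kappa/\lambda)$ in every epoch. Each $f_k$ is convex, non-negative and $\kappa$-smooth, and its Bregman divergence from $w^*$ is at most $B$. Therefore
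\[
\|\nabla f_k(\tilde y_t)-\nabla f_k(w^*)\|^2\le2\kappa B(\tilde y_t),\qquad \|\nabla f_k(w^*)\|^2\le2\kappa f_k(w^*)\le2\kappa/\lambda .
\]
Since $\E I_{k,j}^2\le1+\E\|\nabla f_k(\tilde y_t)\|^2/h^2$, the second moments of $I_{k,j}$ and $I_j$ are polynomial in $KT\kappa/\varepsilon$. Jensen's inequality gives the bound on the expected length.
\end{proof}

\begin{theorem}\label{upper}
For every $p\in[1,2]$, Algorithms \ref{server} and \ref{worker} with $T=\lceil2c_0\min\{M_p,\kappa\}\rceil$ and $N=\lceil2c_0M_p\rceil$ form an $(s,p,1000,\varepsilon)$-accurate protocol. It outputs a $2s$-sparse vector after $O(\min\{M_p,\kappa\}\log\frac1\varepsilon)$ rounds, and its cost is
\[
O\Big(\big(s+s^{1-p/2}\kappa^{p/2}\big)\,\log^2d\,\log\frac1\varepsilon\,\log\frac{K\kappa}\varepsilon\Big).
\]
\end{theorem}

\begin{proof}
If $M_p\ge\kappa$, then $\theta\le2$. The conditions of Theorem \ref{rate} hold, and $\theta(s/N)^{2/p-1}\le2$.

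If $M_p<\kappa$, then $T=N$. From $M_p^2\ge s\kappa$ we get $c_0\theta s\le c_0s+M_p/2\le N$, so both conditions hold. From $M_p^{2/p}\ge s^{2/p-1}\kappa$ we get
\[
\theta(s/N)^{2/p-1}\le1+\kappa s^{2/p-1}N^{-2/p}\le2 .
\]

In both cases (\ref{main}) with $l=L$ gives the accuracy. Each link carries $2bTL\le2(N\ell^2+T)L$ integers, and $T\le N$ and $T=O(\kappa)$. This gives the cost.
\end{proof}

We have not optimized the constants. For a sparse optimum we also obtain a dual certificate, and a tradeoff between the two factors in (\ref{cost}).

\begin{corollary}\label{gap}
Let Assumptions \ref{a1} and \ref{a2} hold, let $w^*$ be $s$-sparse, and let $0<\varepsilon_G\le\frac12$. Choose any $T\ge2c_0\sqrt\kappa$, and set $N=\lceil c_0\theta s\rceil$ and $\varepsilon=\varepsilon_G/(2\kappa^2)$. Let each worker put $\hat\alpha_i=-\phi_i'(\ip{\hat w}{x_i})$ for its own samples. Then
\[
\E[P(\hat w)-D(\hat\alpha)]\le\varepsilon_G
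\]
after $O(T\log(\kappa/\varepsilon_G))$ rounds, with $O(1+s(\kappa+T)T^{-2}\log^2d)$ integers per message.
\end{corollary}

\begin{proof}
The conditions of Theorem \ref{rate} hold and $\tau_p=0$, so $\E\|\hat w-w^*\|^2\le\varepsilon/\lambda$. We have $w(\hat\alpha)=-\nabla f(\hat w)$. The equality case of the Fenchel--Young inequality gives
\[
P(\hat w)-D(\hat\alpha)=\tfrac\lambda2\|\hat w+\nabla f(\hat w)\|^2\le\tfrac\lambda2(1+\kappa)^2\|\hat w-w^*\|^2\le2\lambda\kappa^2\|\hat w-w^*\|^2 .
\]
The number of rounds is $TL$ and the message length is $b$.
\end{proof}

\begin{remark}
In Corollary \ref{gap}, $T\asymp\sqrt\kappa$ gives the round count of accelerated gradient descent with $O(s\log^2d)$ integers per message. The choice $T\asymp\sqrt{s\kappa}$ gives the total in Table \ref{tab}. At $T\asymp\kappa$, the rate sought in \cite{acpd}, messages need only $O(1+(s/\kappa)\log^2d)$ integers.
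\end{remark}

\section{Lower Bounds}
\label{lower}
We now turn to arbitrary protocols, with any number of rounds and any encoding of messages.

\begin{theorem}\label{low}
Let $K\ge2$, $C\ge1$, $p\in[1,2]$, $d\ge M_p$ and $\varepsilon\le10^{-6}(K\kappa)^{-2}$. Consider any $(s,p,C,\varepsilon)$-accurate protocol.
\begin{enumerate}
\item[(a)] If $p=1$, its cost is $\Omega\big(s+\sqrt{s\kappa/C}\big)$.
\item[(b)] For every $p$, its cost is $\displaystyle\Omega\Big(s+\frac{s^{1-p/2}(\kappa/K)^{p/2}}{(C\log_2(2\kappa))^p}\Big)$.
\end{enumerate}
The implied constants are absolute, and the hard instances are ridge regression problems.
\end{theorem}

Part (a) uses the bound for unique disjointness \cite{razborov}. Two parties hold subsets of $[m]$ with at most one common element. Deciding with error at most $\frac13$ whether there is one takes $\Omega(m)$ bits, even with shared randomness. By Markov's inequality, the same holds for expected communication when the error is at most $\frac1{10}$. Part (b) uses the following lemma, proved in the Appendix.

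\begin{lemma}\label{prod}
Let $m$ be a positive multiple of $100$ and $J=2\lceil\log_2m\rceil$. Let $W_1,\dots,W_J$ be orthogonal $m\times m$ matrices, where Alice holds those of odd index and Bob those of even index. Put $\zeta=\ip{e_1}{W_J\cdots W_1e_1}$. Suppose that a randomized protocol finds the sign of $\zeta$ with probability at least $0.9$ whenever $|\zeta|\ge\frac14$. Then its worst-case expected communication is $\Omega(Jm)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{low}]
In every reduction Alice plays worker $1$, and Bob plays the server and all other workers. Their communication is the traffic on one link.

We use $\phi_i(a)=\frac1{2\mu}(a-\sqrt\mu\,c_i)^2$ with labels $|c_i|\le1$. After dividing all models by $\sqrt\mu$, the optimum and the guarantee become
\begin{equation}
w^*=\arg\min_w\ \frac\kappa n\sum_i(\ip{x_i}w-c_i)^2+\|w\|^2,\qquad \E\|\hat w-w^*\|^2\le C^2\tau_p^2+\kappa\varepsilon . \label{ridge}
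\end{equation}
Samples, labels and coordinates that are not specified below are zero.

\emph{The term $s$.} Let $\xi$ be uniform in $\{\pm1\}^s$, and let every sample of worker $1$ be $\xi/\sqrt s$ with label $1$. Then $w^*=\gamma\xi/\sqrt s$ with $\gamma=\frac\kappa{K+\kappa}\ge\frac1{2K}$, and $\tau_p=0$. By (\ref{ridge}), the expected fraction of these $s$ coordinates on which $\hat w$ has the wrong sign is at most $\kappa\varepsilon/\gamma^2\le\frac1{10}$.

Let $H_2$ be the binary entropy function. By Fano's inequality, given the shared randomness, the transcript carries at least $(1-H_2(\frac1{10}))s\ge s/2$ bits of information about $\xi$. So the cost is at least $s/2$. In both parts we may now assume that the second term exceeds $s$ by a large absolute factor.

\emph{Part (a).} Let $m=\lfloor\sqrt{s\kappa/(1000C)}\rfloor$, which is then a large multiple of $s$. Given a unique disjointness instance on $[m]$, both parties add the same $s-1$ new elements to their sets. They then apply a shared random permutation, independent of the randomness of the protocol. Call the resulting sets $S$ and $S'$. The universe has size at most $2m\le d$.

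Each worker gets $2m$ samples. Those of worker $1$ all equal $x=\mathbf 1_S/\sqrt{2m}$, with label $1$. Every other worker has the sample $e_j$, with label $0$, for each $j$ in the universe outside $S'$. The objective in (\ref{ridge}) is
\[
\frac\kappa K(\ip xw-1)^2+\ip w{Hw},
\]
where $H$ is diagonal. On the universe, its entries are $1$ on $S'$ and $1+\Lambda$ elsewhere, with $\Lambda=\frac{\kappa(K-1)}{2mK}\ge\frac\kappa{4m}\ge2$. Solving the stationarity condition gives
\[
w^*=\gamma H^{-1}\mathbf 1_S,\qquad \gamma=\frac1{\sqrt{2m}}\cdot\frac{\kappa}{K+\kappa\ip x{H^{-1}x}}\ge\frac1{2K\sqrt{2m}} .
\]
Thus $w^*$ equals $\gamma$ on $I=S\cap S'$, where $|I|\le s$, and it lies in $[0,\gamma/(1+\Lambda)]$ elsewhere. It follows that
\[
C\tau_1\le\frac{2Cm\gamma}{\Lambda\sqrt s}\le\frac{8Cm^2\gamma}{\kappa\sqrt s}\le0.008\,\gamma\sqrt s .
\]
Also $\gamma^2s\ge1/(8K^2\kappa)$. So (\ref{ridge}) gives $\E\|\hat w-w^*\|^2\le10^{-4}\gamma^2s$.

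Let $Z$ count the coordinates with error at least $\gamma/3$. Then $\E Z\le s/1000$. Let $\hat I$ index the $2s$ largest entries of $\hat w$ in the universe. If $Z<s$, fewer than $2s$ entries of $\hat w$ exceed $2\gamma/3$, so $\hat I$ contains every element of $I$ whose error is below $\gamma/3$. Hence $|I\setminus\hat I|\le Z$, and this is trivially true for $Z\ge s$ as well.

Suppose that the original sets intersect. Given $(S,S')$, the image of their common element is uniform on $I$, and $|I|=s$. So it lies in $\hat I$ with probability at least $0.999$. Bob sends $\hat I\cap S'$, using $O(s\log(em/s))$ bits. Alice reports an intersection if this set contains an element of $S$ other than the added ones. She never errs on disjoint sets. The cost is therefore at least $\Omega(m)-O(s\log(em/s))=\Omega(m)$.

\emph{Part (b).} Put $\kappa'=\kappa/K$ and
\[
M^*=s^{1-p/2}(\kappa')^{p/2}\big/\big(3300\,C\log_2(2\kappa)\big)^p .
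\]
We may assume $M^*\ge1400s$, which implies $s\le\kappa$ and $M^*\le\kappa$. Let $m$ be the largest multiple of $100$ with $M:=Jm\le M^*$, where $J$ is as in Lemma \ref{prod}. Then $M\ge M^*/4\ge s$ and $J\le2\log_2(2\kappa)$. Set $\delta=30\sqrt{JM/\kappa'}$. Since $M\le M^*$,
\begin{equation}
1.1\,C(M/s)^{1/p-1/2}\,\delta\sqrt J=33\,CJM^{1/p}s^{1/2-1/p}(\kappa')^{-1/2}\le\tfrac1{50}. \label{small}
\end{equation}
In particular $J\delta^2\le1$.

Write $w=(r,z_1,\dots,z_J)$ with $r\in\R$ and $z_i\in\R^m$, which uses $M+1\le d$ coordinates. With the constant $z_0=\delta e_1$, define the residuals
\[
\Delta_i=z_i-W_iz_{i-1}\quad(1\le i\le J),\qquad \Delta_{J+1}=\ip{e_1}{z_J}-\delta r .
\]
Each scalar entry of a residual has the form $\sqrt2(\ip xw-c)$ with $\|x\|\le1$ and $|c|\le1$, and so defines a sample. Worker $1$ takes the samples of odd $i$, and worker $2$ takes those of even $i$. We pad all workers to $M$ samples. The objective in (\ref{ridge}) is
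\[
\frac{\kappa'}{2M}\sum_{i=1}^{J+1}\|\Delta_i\|^2+\|w\|^2 .
\]

The point at which all residuals vanish has value $\zeta^2+J\delta^2\le2$. At the optimum we therefore have $\sum_i\|\Delta_i\|^2\le4M/\kappa'$, and so
\[
\sum_i\|\Delta_i\|\le\sqrt{8JM/\kappa'}\le\delta/10 .
\]
Since the $W_i$ are isometries, telescoping gives $|r^*-\zeta|\le\frac1{10}$ and $\|z_i^*\|\le1.1\delta$ for all $i$.

Now approximate $w^*$ by its first coordinate alone. H\"older's inequality and (\ref{small}) give $C\tau_p\le\frac1{50}$. By (\ref{ridge}), $\E|\hat r-r^*|^2\le10^{-3}$. Hence $|\hat r-\zeta|\le\frac15$ with probability at least $0.9$. By Lemma \ref{prod}, the cost is $\Omega(M)=\Omega(M^*)$.
\end{proof}

\begin{remark}
The normalization $\|x_i\|\le1$ cannot be replaced by a bound on the usual condition number. Take $s=1$, $p=2$, $K=2$ and a constant $C$ in part (b). The instance has dimension $d=M+1$, and its Hessian has condition number $O(\kappa/M)=O(\log^2d)$. Yet the $\ell_2/\ell_2$ guarantee needs $\Omega(d)$ bits on such instances.
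\end{remark}

\section{Conclusion}
For regularized linear models with smooth losses and normalized samples, $\tilde O(s+s^{1-p/2}\kappa^{p/2})$ bits per worker suffice for the $\ell_2/\ell_p$ guarantee. This is optimal up to logarithms for $p=1$ and any $K\ge2$, and for all $p\in[1,2]$ and bounded $K\ge2$.

Three questions remain. The hard instances for the $\kappa$-dependent term are only approximately sparse, so we do not know whether $\sqrt{s\kappa}$ is necessary under a promise of exact sparsity. For $p>1$ and many workers, Theorems \ref{upper} and \ref{low}(b) differ by a factor of up to $K^{p/2}$. Finally, our algorithm is synchronous, and it does not address the stragglers considered in \cite{acpd}.

\appendix

\noindent\textbf{Proof of Lemma \ref{epoch}}
\begin{proof}
Let $q=1+\ell$, the exponent conjugate to $1+1/\ell$. By \cite{bcl}, $\frac12\|\cdot\|_q^2$ is $\ell$-smooth and $\frac12\|\cdot\|_{1+1/\ell}^2$ is $\frac1\ell$-strongly convex, each in its own norm. Strong convexity of a function gives smoothness of its conjugate in the dual norm. Hence $\psi^*$ is $1$-smooth in $\|\cdot\|_2$ and $\frac{\ell N}{14T}$-smooth in $\|\cdot\|_q$.

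Let $\E_t$ denote expectation given the rounds before $t$. All random variables take finitely many values. Define
\[
\Phi(y,w)=B(y)+\tfrac12\|w-w^*\|^2,\qquad \Phi_t=\Phi(y_t,w_t),\qquad\tilde\Phi_t=\Phi(\tilde y_t,w_t).
\]
Since $\nabla f(w^*)=-w^*$, the vector being sketched is
\begin{equation}
g_t:=\nabla f(\tilde y_t)+w_t=\nabla B(\tilde y_t)+(w_t-w^*). \label{g}
\end{equation}
This is the sum of the two partial gradients of $\Phi$ at $(\tilde y_t,w_t)$. Put $\Gamma_t=\|g_t\|^2+\nu^2$ and $A_t=\sum_{i\le t}a_i=\eta t(t+1)/32$. Then $a_t/A_t=\frac2{t+1}$ and $a_t^2\le\eta A_t/8$.

\emph{Step 1: the estimate.} Given the past, $\hat g_t$ is the average of $b$ independent copies of $\gamma\xi$. Given $\xi$, the scalar $\gamma$ has mean $\ip{g_t}\xi$ and variance at most $\nu^2$. Thus $\E_t\hat g_t=g_t$. Jensen's inequality, the Cauchy--Schwarz inequality and $\E\ip x\xi^4\le3\|x\|^4$ give
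\begin{equation}
\E_t\ip{x_i}{\hat g_t}^2\le3\Gamma_t . \label{n1}
\end{equation}
Since $\|\xi\|_q=d^{1/q}\le e$, we have $\E_t\|\gamma\xi-g_t\|_q^2\le(e+1)^2\Gamma_t\le14\Gamma_t$. Applying the smoothness of $\frac12\|\cdot\|_q^2$ to one summand at a time,
\begin{equation}
\frac{\ell N}{14T}\,\E_t\|\hat g_t-g_t\|_q^2\le\frac{\ell^2N}{bT}\,\Gamma_t\le\Gamma_t . \label{n2}
\end{equation}

\emph{Step 2: coupling.} The function $\Phi$ is jointly convex and vanishes at $(w^*,w^*)$. Evaluate its tangent plane at $(\tilde y_t,w_t)$ at the points $(y_{t-1},w_{t-1})$ and $(w^*,w^*)$, with weights $A_{t-1}$ and $a_t$. By line 5 of Algorithm \ref{server}, the weighted displacement is $a_t(w^*-v_{t-1})$ in both blocks. With (\ref{g}), this gives
\begin{equation}
A_t\tilde\Phi_t\le A_{t-1}\Phi_{t-1}+a_t\ip{g_t}{v_{t-1}-w^*}. \label{s2}
\end{equation}

\emph{Step 3: the probe step.} By Assumption \ref{a2},
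\[
B(y_t)\le B(\tilde y_t)-\eta\ip{\nabla B(\tilde y_t)}{\hat g_t}+\frac{\eta^2\kappa}{2n}\sum_i\ip{x_i}{\hat g_t}^2 .
\]
By (\ref{g}), $\ip{\nabla B(\tilde y_t)}{g_t}\ge\frac12\|g_t\|^2-\frac12\|w_t-w^*\|^2$. We use (\ref{n1}), $\eta\kappa\le\frac16$ and $\frac12\|w_t-w^*\|^2\le\Phi_t$ to obtain
\begin{equation}
\E_t\Phi_t\le\tilde\Phi_t-\tfrac\eta4\|g_t\|^2+\tfrac\eta4\nu^2+\eta\,\E_t\Phi_t . \label{s3}
\end{equation}

\emph{Step 4: the mirror step.} Let
\[
\Psi_t=\psi^*(z_t)-\ip{z_t}{u-w_0}+\psi(u-w_0)\ge0 .
\]
We apply $\ell_q$ smoothness and (\ref{n2}) to the mean-zero part of the step, and $\ell_2$ smoothness to its mean:
\[
\E_t\psi^*(z_t)\le\psi^*(z_{t-1}-a_tg_t)+\tfrac12a_t^2\Gamma_t\le\psi^*(z_{t-1})-a_t\ip{g_t}{v_{t-1}-w_0}+a_t^2\Gamma_t .
\]
Therefore
\begin{equation}
\E_t\Psi_t\le\Psi_{t-1}-a_t\ip{g_t}{v_{t-1}-u}+a_t^2\Gamma_t . \label{s4}
\end{equation}

\emph{Step 5: summation.} Add (\ref{s2}), (\ref{s4}) and $A_t$ times (\ref{s3}). The inner products combine to
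\[
a_t\ip{g_t}{u-w^*}\le a_t^2\|g_t\|^2+\tfrac14\|u-w^*\|^2 .
\]
The total coefficient of $\|g_t\|^2$ is then $2a_t^2-\eta A_t/4\le0$. Hence
\[
\E_t[A_t\Phi_t+\Psi_t]\le A_{t-1}\Phi_{t-1}+\Psi_{t-1}+\tfrac14\|u-w^*\|^2+\tfrac38\eta A_t\nu^2+\eta A_t\E_t\Phi_t .
\]
Let $Q=\max_{t\le T}A_t\E\Phi_t$. We sum over the rounds, using $A_0=0$, $\eta T\le\frac16$ and $\Psi_0+\frac T4\|u-w^*\|^2\le\frac T2R(u)$. This gives
\[
Q\le\tfrac T2R(u)+\tfrac1{16}A_T\nu^2+\tfrac16Q .
\]
Since $T/A_T\le32/(\eta T)=192\theta$, we get $2Q\le A_T\mathcal E$. The first claim follows from $\|w_T-w^*\|^2\le2\Phi_T$.

For the second claim, (\ref{g}) and $\|\nabla B\|^2\le2\kappa B$ give $\ip{\nabla B(\tilde y_t)}{g_t}\le3\kappa\tilde\Phi_t$. By convexity of $B$,
\[
\E_t\Phi_t\ge(1-3\eta\kappa)\tilde\Phi_t\ge\tfrac12\tilde\Phi_t .
\]
Thus $\E B(\tilde y_t)\le2\E\Phi_t\le(A_T/A_t)\mathcal E\le T^2\mathcal E$.
\end{proof}

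\noindent\textbf{Proof of Lemma \ref{prod}}

We use the following standard facts on spherical harmonics \cite{daixu}. Let $\mathcal H_j\subset(\R^m)^{\otimes j}$ be the space of symmetric traceless tensors, and let $d_j$ be its dimension.
\begin{itemize}
\item The representation $\pi_j(U)=U^{\otimes j}|_{\mathcal H_j}$ of $O(m)$ is irreducible, also over $\mathbb C$.
\item The sequence $d_j$ is nondecreasing, and $\binom mj\le d_j\le m^j$.
\item In a suitable orthonormal basis, $\pi_j(U)_{11}=G_j(\ip{e_1}{Ue_1})$, where $G_j$ is the Gegenbauer polynomial with $G_j(1)=1$. In particular, $G_1(x)=x$ and $G_2(x)=\frac{mx^2-1}{m-1}$.
\item For $|\varrho|<1$, the Poisson kernel $\sum_{j\ge0}\varrho^jd_jG_j(\ip{e_1}y)$ converges uniformly and is a probability density on the sphere. Under this density, $G_j(\ip{e_1}y)$ has mean $\varrho^j$.
\end{itemize}
We also use Gaussian hypercontractivity \cite{janson}: a polynomial $H$ of degree $k$ in independent standard Gaussians satisfies $\|H\|_{L^q}\le(q-1)^{k/2}\|H\|_{L^2}$ for $q\ge2$.

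Put $t=J/2$ and $j_0=m/100$. The norm of a tensor is the Euclidean norm of its entries.

\begin{lemma}\label{level}
Let $U=(U_1,\dots,U_t)$ consist of independent Haar matrices in $O(m)$. Let $\chi$ be a function with $0\le\chi\le e^{tj_0}$ and $\E\chi(U)=1$. Put
\[
F_j(\chi)=\E[\chi(U)\,\pi_j(U_1)\otimes\cdots\otimes\pi_j(U_t)] .
\]
Then $d_j\|F_j(\chi)\|^2\le1/m$ for every $j\ge1$.
\end{lemma}

\begin{proof}
First let $j>j_0$. Schur orthogonality and Bessel's inequality give
\[
\|F_j(\chi)\|^2\le d_j^{-t}\,\E\chi^2\le d_j^{-t}e^{tj_0}.
\]
We have $d_j\ge\binom m{j_0}\ge100^{j_0}$ and $t-1\ge t/2$. Hence $d_j\|F_j(\chi)\|^2\le(e/10)^{tj_0}\le2^{-t}\le1/m$.

Now let $j\le j_0$. For any $m\times m$ matrix $Z$, let $\pi_j(Z)$ be the compression of $Z^{\otimes j}$ to $\mathcal H_j$. Let $Z$ have independent standard Gaussian entries. In its polar decomposition $Z=VY$, the factor $V$ is Haar and independent of $Y=(Z^\top Z)^{1/2}$. Moreover $\pi_j(Z)=\pi_j(V)\pi_j(Y)$.

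The law of $Y$ is invariant under orthogonal conjugation, so Schur's lemma gives $\E\pi_j(Y)=\beta_jI$. To bound $\beta_j$, test on $v^{\otimes j}$ with $v=(e_1+\mathrm ie_2)/\sqrt2$. This tensor is traceless because $v^\top v=0$. Hence
\[
\beta_j=\E\Big(\frac{Y_{11}+Y_{22}}2\Big)^j\ge\Big(\frac{\E\tr Y}m\Big)^j\ge(m/3)^{j/2}.
\]
The last step uses H\"older's inequality $\E\tr Y^2\le(\E\tr Y)^{2/3}(\E\tr Y^4)^{1/3}$, with $\E\tr Y^2=m^2$ and $\E\tr Y^4=m^2(2m+1)\le3m^3$.

The entries of $\pi_j(Z)$ are orthogonal in $L^2$ and have second moment $j!$. Indeed, in Wick's formula for $\E[\pi_j(Z)_{ab}\pi_j(Z)_{a'b'}]$, a pairing that joins two Gaussians of the same factor takes a trace and vanishes. Each of the other $j!$ pairings contributes $\delta_{aa'}\delta_{bb'}$.

Take independent copies $Z_i=U_iY_i$ and a unit tensor $\Xi$, and let
\[
H=\ip\Xi{\pi_j(Z_1)\otimes\cdots\otimes\pi_j(Z_t)} .
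\]
This is a polynomial of degree $jt$ with $\|H\|_{L^2}=(j!)^{t/2}$. Averaging over the $Y_i$ shows that $\E[\chi(U)H]=\beta_j^t\ip\Xi{F_j(\chi)}$. With $q=1+j_0/j\ge2$, H\"older's inequality and hypercontractivity give
\[
\E[\chi(U)H]\le\|\chi\|_\infty^{1/q}\|H\|_{L^q}\le e^{jt}(j_0/j)^{jt/2}(j!)^{t/2}\le(e^2j_0)^{jt/2}.
\]
Maximizing over $\Xi$,
\[
\|F_j(\chi)\|^2\le(3e^2/100)^{jt}\le4^{-jt}\le m^{-2j}.
\]
Since $d_j\le m^j$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{prod}]
Let $\mathbb P_0$ be Haar measure on $O(m)^J$. Let $\mathbb P_\pm$ have density $\sum_j(\pm\frac12)^jd_jG_j(\zeta)$ with respect to $\mathbb P_0$. The means of $G_1$ and $G_2$ show that under $\mathbb P_\pm$ the variable $\zeta$ has mean $\pm\frac12$ and variance $\frac3{4m}$. By Chebyshev's inequality,
\[
\mathbb P_\pm(\pm\zeta<\tfrac14)\le12/m\le0.12 .
\]

Call a rectangle $\mathcal R=\mathcal A\times\mathcal B$ of inputs \emph{large} if both sides have Haar measure at least $e^{-tj_0}$. Let $\chi$ and $\chi'$ be the indicators of its sides, normalized to have mean one. With $i_0=i_J=1$,
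\[
G_j(\zeta)=\sum_{i_1,\dots,i_{J-1}}\ \prod_{k=1}^J\pi_j(W_k)_{i_ki_{k-1}} .
\]
Each summation index occurs once among Alice's factors and once among Bob's. The two inputs are independent under $\mathbb P_0$. So the Cauchy--Schwarz inequality and Lemma \ref{level} give, for $j\ge1$,
\[
d_j\,\big|\E_0[\chi\chi'G_j(\zeta)]\big|\le d_j\|F_j(\chi)\|\,\|F_j(\chi')\|\le1/m .
\]
Summing over $j$ with weights $2^{-j}$, every large rectangle satisfies $\mathbb P_\pm(\mathcal R)\ge(1-\frac1m)\mathbb P_0(\mathcal R)$.

Suppose that the protocol has expected communication at most $c$ on every input. Stop it after $20c$ bits, which adds at most $0.05$ to the error, and append the answer to the transcript. Under each of $\mathbb P_\pm$, the answer is $\pm$ with probability at least $0.73$. So for some fixed value of the randomness, the two transcript distributions are at total variation distance at least $0.46$.

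The resulting deterministic protocol partitions the inputs into at most $2^{20c+1}$ rectangles. Those that are not large have total $\mathbb P_0$-measure at most $2^{20c+1}e^{-tj_0}$. Hence each of the two transcript distributions is within $\frac1m+2^{20c+1}e^{-tj_0}$ of the one under $\mathbb P_0$. It follows that
\[
0.46\le0.02+2^{20c+2}e^{-tj_0}.
\]
Since $tj_0\ge7$, we conclude that $c=\Omega(tj_0)=\Omega(Jm)$.
\end{proof}

\end{document}
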